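\documentclass[onecolumn]{article}
\usepackage{palatino,amssymb}
\usepackage[fleqn]{amsmath}
\usepackage{natbib}
\usepackage[skip=3mm]{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par}
\newenvironment{proof}{{\em Proof.}}{{\hfill\QED}\medskip}

\newcommand{\hs}{\hspace{3mm}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\ID}{\mathbb{D}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\Log}{\operatorname{Log}}

\title{Instability Margin Analysis for Parametrized Multivariable Systems
with Application to Heterogeneous Repressilators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the smallest $H_\infty$ norm of a stable matrix perturbation that stabilizes an equilibrium whose location depends on the static gain of the perturbation. Hara, Iwasaki and Hori determined this margin for a scalar perturbation, assuming that the number of unstable poles is even and that a first order all-pass function attains the small gain bound. We obtain two main results. The first eliminates the static gain constraint exactly for every strictly proper family under a full-block perturbation, with neither assumption, so that only the instability radii of fixed systems remain to be found. For structured perturbations the same holds under a connectedness condition. The second gives the margin explicitly for negative feedback loops of well damped lags and delays with independent multiplicative perturbations. It allows any number of unstable poles and requires one balance inequality, which is automatic for a single perturbation. The formula is exact, in particular, for repressilators with any odd number of uncertain genes that share their largest time constant, whatever their remaining kinetics and delays.
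\end{abstract}

\section{Introduction}
\label{sec:Intro}

Synthetic oscillators such as the repressilator \citep{elowitz} are designed by making an equilibrium unstable. If trajectories are bounded and all equilibria are hyperbolically unstable, oscillation follows \citep{pogromsky}. A natural measure of robustness is therefore the size of the smallest stable perturbation that stabilizes the equilibrium. Two features make this quantity hard to find. It is the value of a strong stabilization problem \citep{youla} with a norm objective. Moreover, the static gain of the perturbation moves the equilibrium, and with it the system to be stabilized.

\citet{source} modeled this situation by a family of scalar transfer functions $g_e(s)$, indexed by the static gain $e=\delta(0)$, and defined its robust instability radius (RIR) $\mu_*$. Their main theorem states that
\begin{equation} \label{eq:old}
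\mu_*=\inf_{e\in\IE_*} 1/\|g_e\|_{L_\infty},
\end{equation}
where $\IE_*$ is the interval around the origin on which $|e|<1/\|g_e\|_{L_\infty}$. It assumes that $g_e$ has no imaginary poles and that, throughout $\IE_*$, (a) a first order all-pass function of norm $1/\|g_e\|_{L_\infty}$ marginally stabilizes $g_e$, and (b) the number of unstable poles is even and nonzero. The odd case was left without an exact formula, and the uncertainties of the three genes of the repressilator had to be lumped into one channel.

We extend that theorem in two steps. Theorem~\ref{thm:main} shows that, for every strictly proper multivariable family under a full-block perturbation,
\[
\mu_*=\inf_{E\in\IE_+}\max\{\|E\|,\rho_*(E)\}.
\]
Here $\rho_*(E)$ is the RIR of the system frozen at $E$, with no static gain constraint, and $\IE_+$ is defined by the sign of one determinant. The identity holds for structured perturbations whenever a certain set of real matrices is connected. It recovers (\ref{eq:old}) and covers the odd case, but it does not evaluate $\rho_*(E)$ for an arbitrary system. Theorem~\ref{thm:cyc} carries out this evaluation for loops of nonidentical lags and delays with independent perturbations, subject to a balance inequality. These loops may have any order and any number of unstable poles, and their RIR can exceed the small gain bound by an arbitrarily large factor.

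The closest earlier results are as follows. The scalar lower bound $\max\{|e|,1/\|g_e\|_{L_\infty}\}$ and the use of first order all-pass perturbations are due to \citet{neuron}. The phase change rate conditions of \citet{pcr} address tightness of the small gain bound for scalar systems with one or two unstable poles, and \citet{kao} applied them to a delayed repressilator. For fixed rings of identical rational agents with a common uncertainty level, exact radii were found by \citet{ring} and \citet{network}. The latter paper allows independent perturbations and goes beyond the small gain bound, using monotonicity and convexity of the inverse frequency response. We use related properties, and do not claim that our class of agents contains theirs. What is new for loops is the treatment of unequal agents, unequal uncertainty levels and exact delays, together with the equilibrium shift caused by all channels. Our adjustment of static gains iterates a version of the slow filter of \citet{source}, and the sign test is the odd-number limitation known for washout filters \citep{washout}.

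Section~\ref{sec:RIR} treats fixed systems and Section~\ref{sec:Param} parametrized ones. Section~\ref{sec:Rep} applies the results to repressilators, and Section~\ref{sec:Concl} concludes. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the largest singular value, and $\Arg$ and $\Log$ for principal values. The open and closed right half planes are called ORHP and CRHP. A real polynomial is Hurwitz if it has no zero in the CRHP. The infimum of the empty set is $\infty$.

\section{Robust Instability Radius for Fixed Systems}
\label{sec:RIR}

This section defines the RIR for matrix perturbations and determines it for a class of cyclic loops.

\subsection{Definition of RIR and Cyclic Loops}

A {\em structure} is a linear subspace $\ID$ of the real matrices of a given size. It is {\em full} if it contains all of them. A {\em perturbation} $\Delta(s)$ is a proper, stable, real rational matrix with values in $\ID+j\ID$. A system is described by its characteristic function
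\begin{equation} \label{eq:chi}
\chi(s,F)=s^\nu+\sum_{l<\nu}a_l(s,F)s^l,
\end{equation}
where each $a_l$ is a real polynomial in the entries of $F$ and in finitely many delays $e^{-\tau s}$, $\tau\geq0$. We set
\[
\IS(\chi):=\{\Delta:~\chi(s,\Delta(s))\neq0 \mbox{ in the CRHP}\}, \hs
\rho_*:=\inf_{\Delta\in\IS(\chi)}\|\Delta\|_{H_\infty}.
\]
The basic example is the {\em state space form}
\begin{equation} \label{eq:ss}
\chi(s,F)=\det\big(sI-A(s)-BFC(s)\big),
\end{equation}
where $B$ is real and the entries of $A(s)$ and $C(s)$ are real linear combinations of delays. If $(A,B,C)$ is a minimal realization of a strictly proper rational $G(s)$, then $\IS(\chi)$ consists of the perturbations that internally stabilize $G(s)$ by positive feedback, and $\rho_*$ is the usual RIR.

We call $q(s)=e^{\tau s}d(s)$ a {\em lag} if $\tau\geq0$, $d$ is a nonconstant Hurwitz polynomial with $d(0)=1$, and $|q(j\omega)|^2$ is a convex nondecreasing function of $\omega^2$. Examples are $e^{\tau s}(1+Ts)$ and $e^{\tau s}(1+2\zeta Ts+T^2s^2)$ with $T>0$ and $\zeta\geq1/\sqrt2$. Products of lags are lags. A {\em cyclic loop} has the diagonal perturbation $\Delta=\mathrm{diag}(\delta_1,\ldots,\delta_m)$ and the characteristic equation
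\begin{equation} \label{eq:loop}
p(s)+k\prod_{i=1}^m\big(1+w_i\delta_i(s)\big)=0, \hs p:=q_1\cdots q_n,
\end{equation}
where $k>0$, the $q_l$ are lags, and the weights satisfy $w_i\geq0$ and $\max_iw_i=1$. Dividing by the exponential factor and the leading coefficient of $p$ puts (\ref{eq:loop}) in the form (\ref{eq:chi}).

Let $\log p$ be the branch on the CRHP that vanishes at the origin, and define
\[
\log p(j\omega)=u(\omega)+j\theta(\omega), \hs
\eta(\omega):=\arctan\big(u'(\omega)/\theta'(\omega)\big).
\]
For $\omega>0$ both derivatives are positive, so $0<\eta(\omega)<\pi/2$.

\subsection{Lower Bound via Phase Crossover}

For $0\leq\rho<1$, put $r_i:=w_i\rho$. Call a point $(\omega,c_1,\ldots,c_m)$ with $\omega\geq0$ and complex $c_i$ {\em feasible} if
\begin{equation} \label{eq:feas}
|c_i-1|\leq r_i \hs (i=1,\ldots,m), \hs\hs \theta(\omega)-\sum_i\Arg c_i\leq\pi .
\end{equation}
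Its {\em value} is $|p(j\omega)|/\prod_i|c_i|$. The {\em critical gain} $k_c(\rho)$ is the supremum of these values. It is nondecreasing in $\rho$, and we define
\begin{equation} \label{eq:rhoc}
\varrho_c:=\min\{\rho\in[0,1):~k_c(\rho)\geq k\}.
\end{equation}
This minimum exists. Indeed, $\omega=0$ gives $k_c(\rho)\geq1/(1-\rho)$, so the set is nonempty. If $k_c(\rho)$ is finite, the feasible set is compact. Hence $k_c(\rho)\geq k$ always yields a feasible point of value at least $k$, and by lowering $\omega$ we may take $|p(j\omega)|\leq\max\{1,2^mk\}$. Such points have a convergent subsequence as $\rho$ decreases to the infimum.

\begin{prop} \label{prop:lb}
Every cyclic loop satisfies $\rho_*\geq\varrho_c$.
\end{prop}

See Appendix~\ref{app:A} for the proof. The phase in (\ref{eq:feas}) is a real number and is not reduced modulo $2\pi$. This is what separates $\varrho_c$ from the small gain bound. For instance, let $m=1$, so that the system seen by $\delta_1$ is $g=-k/(p+k)$, and suppose $\theta(\omega_3)=3\pi$ for some $\omega_3$. As $k\to|p(j\omega_3)|$, we have $1/\|g\|_{L_\infty}\to0$. In contrast, $\varrho_c$ stays bounded away from zero, because $|p(j\omega_3)|>k_c(0)$.

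\subsection{Search for the Critical Perturbation}

The critical gain is found by a search over one frequency, however many channels there are. Define
\[
\varphi_i(\omega):=\arcsin\big(r_i\sin\eta(\omega)\big).
\]

\begin{prop} \label{prop:kc}
If $\theta(\infty)\leq\pi+\sum_i\arcsin r_i$, then $k_c(\rho)=\infty$. Otherwise
\begin{equation} \label{eq:kc}
k_c(\rho)=\max\Big\{\frac{|p(j\omega)|}{\prod_i(\cos\varphi_i-r_i\cos\eta)}:~
\omega>0,~~\theta-\sum_i\varphi_i=\pi\Big\},
\end{equation}
where $\theta$, $\eta$ and $\varphi_i$ are evaluated at $\omega$. Each such $\omega$ corresponds to the feasible point
\begin{equation} \label{eq:ci}
c_i=1-r_ie^{j(\varphi_i-\eta)}=(\cos\varphi_i-r_i\cos\eta)e^{j\varphi_i}.
\end{equation}
\end{prop}

The proof is also in Appendix~\ref{app:A}. If $\omega_c$ is a maximizer in (\ref{eq:kc}), the values (\ref{eq:ci}) are realized as $1+w_i\delta_i(j\omega_c)$ by the stable all-pass functions
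\begin{equation} \label{eq:ap}
\delta_i(s)=\rho\,\frac{b_is-1}{b_is+1}, \hs
b_i:=\frac1{\omega_c}\tan\frac{\eta(\omega_c)-\varphi_i(\omega_c)}2>0 .
\end{equation}
For $k=k_c(\rho)$ they place a pair of roots at $\pm j\omega_c$. It remains to ensure that no other root is unstable.

\subsection{A Class of Loops with Exact RIR}

Define the {\em effective number of lags} of the factorization $p=q_1\cdots q_n$ by
\[
N:=\inf_{\omega>0}\frac{\sum_l(|q_l(j\omega)|^2-1)}{\max_l(|q_l(j\omega)|^2-1)}\geq1 .
\]
Any factorization into lags may be used. We say that the loop is {\em balanced at level} $\rho$ if
\begin{equation} \label{eq:bal}
\sum_{i=1}^m\min\Big\{1,\frac43w_i\rho\Big\}\leq N .
\end{equation}

\begin{prop} \label{prop:exact}
(i) If a cyclic loop is balanced at level $\varrho_c$, then $\rho_*=\varrho_c$. \\
(ii) For every $\lambda>1$, statement (i) becomes false if $N$ in (\ref{eq:bal}) is replaced by $\lambda N$.
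\end{prop}

See Appendix~\ref{app:B} for the proof. Inequality (\ref{eq:bal}) does not involve the delays, and it holds in each of the following cases:
\begin{itemize}
\item There is a single perturbed channel.
\item The total level $\rho\sum_iw_i$ is at most $3/4$.
\item There are $m$ lags with a common gain curve, and no other lag has a larger gain at any frequency.
\end{itemize}
For first order lags with time constants $T_l$, we have $N=\sum_l(T_l/T_{\max})^2$.

\section{RIR for Parametrized Multivariable Systems}
\label{sec:Param}

We now let the system depend on the static gain of the perturbation.

\subsection{Definition of RIR $\mu_*$}

Let $\IE\subset\ID$ be any nonempty set, and let $\chi_E$ be of the form (\ref{eq:chi}) for each $E\in\IE$. It represents the linearization at the equilibrium produced by the static gain $E$. Following \citet{source}, define
\[
\mu(E):=\inf\{\|\Delta\|_{H_\infty}:~\Delta\in\IS(\chi_E),~\Delta(0)=E\}, \hs
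\mu_*:=\inf_{E\in\IE}\mu(E).
\]
The RIR of $\chi_E$ without the constraint $\Delta(0)=E$ is denoted by $\rho_*(E)$. We assume nothing about the roots of $\chi_E(s,0)$ or about continuity in $E$.

\subsection{Lemmas on Static Gains}

For a fixed $\chi$ and $r>0$, define the set of real matrices
\[
\Omega_r(\chi):=\{F\in\ID:~\|F\|<r,~\chi(0,F)>0\}.
\]
It depends only on the system at zero frequency. The following two lemmas are proved in Appendix~\ref{app:C}.

\begin{lemma} \label{lem:move}
For any structure, the set
$\{\Delta(0):~\Delta\in\IS(\chi),~\|\Delta\|_{H_\infty}<r\}$
is a union of connected components of $\Omega_r(\chi)$.
\end{lemma}

Thus the static gain of a stabilizing perturbation can be moved anywhere within its component without violating the norm bound. For a scalar perturbation in (\ref{eq:ss}), $\Omega_r$ is an interval. For a matrix it is in general not convex, but a full block never has more than one component.

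\begin{lemma} \label{lem:conn}
If $\ID$ is full and $\chi$ has the state space form (\ref{eq:ss}), then $\Omega_r(\chi)$ is empty or connected for every $r>0$.
\end{lemma}

\subsection{Exact RIR Analysis}

Define
\[
\IE_+:=\{E\in\IE:~\chi_E(0,E)>0\}, \hs
\underline\mu(E):=\max\{\|E\|,\rho_*(E)\}.
\]

\begin{theorem} \label{thm:main}
For $E\in\IE\setminus\IE_+$ we have $\mu(E)=\infty$. For $E\in\IE_+$ we have $\mu(E)\geq\underline\mu(E)$, with equality if $\Omega_r(\chi_E)$ is connected for all $r>\underline\mu(E)$ sufficiently close to $\underline\mu(E)$. In particular, if $\ID$ is full and every $\chi_E$ has the state space form, then
\begin{equation} \label{eq:main}
\mu_*=\inf_{E\in\IE_+}\max\{\|E\|,\rho_*(E)\}
\end{equation}
without any further assumption.
\end{theorem}
\begin{proof}
Suppose $\Delta\in\IS(\chi_E)$ and $\Delta(0)=E$. Lemma~\ref{lem:move} gives $E\in\IE_+$, and $\|\Delta\|_{H_\infty}$ is at least $\|E\|$ and at least $\rho_*(E)$. This proves the first assertion and the lower bound, which is an equality if $\underline\mu(E)=\infty$.

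Now let $E\in\IE_+$, and take $r>\underline\mu(E)$ such that $\Omega_r(\chi_E)$ is connected. Since $r>\rho_*(E)$, the set in Lemma~\ref{lem:move} is nonempty, so it is all of $\Omega_r(\chi_E)$. It therefore contains $E$, and $\mu(E)<r$. Letting $r$ decrease to $\underline\mu(E)$ gives equality. Formula (\ref{eq:main}) follows from Lemma~\ref{lem:conn}.
\end{proof}

We make three remarks on the theorem.

(i) For a scalar rational family without imaginary poles, a minimal realization gives $\chi_e(0,e)=\det(-A_e)(1-eg_e(0))$. The first factor is positive exactly when the number of ORHP poles is even. Under (a) and (b), every $e\in\IE_*$ therefore lies in $\IE_+$ and has $\mu(e)=\rho_*(e)=1/\|g_e\|_{L_\infty}$. This is Lemma~4 of \citet{source}, from which (\ref{eq:old}) is deduced there by discarding the parameters outside $\IE_*$.

(ii) If the number of ORHP poles is odd, then $e\in\IE_+$ means $eg_e(0)>1$. Suppose this is the case for all $e$, and that $\rho_*(e)=1/|g_e(0)|$, as under Condition~1 of \citet{source}. Then the case left open there has the answer
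\[
\mu_*=\inf\{|e|:~e\in\IE,~eg_e(0)>1\}.
\]

(iii) Connectedness cannot be omitted for structured perturbations. Let $A=B=C=I_2$ and $E=0$, so that $\chi(0,E)=1$. For a diagonal perturbation the characteristic function is $(s-1-\delta_1)(s-1-\delta_2)$. Stability forces $\delta_i(0)<-1$, so $\rho_*=1$ but $\mu(0)=\infty$. For a full block, the theorem gives $\mu(0)=\rho_*\leq1$.

For cyclic loops the connectedness condition always holds, and Proposition~\ref{prop:exact} supplies the value of $\rho_*(E)$.

\begin{theorem} \label{thm:cyc}
Let $\IE$ be a nonempty set of diagonal matrices of norm less than one. For each $E\in\IE$ let $\chi_E$ be a cyclic loop, whose gain and lags may depend on $E$, and let $\varrho_c(E)$ be given by (\ref{eq:rhoc}). Then
\begin{equation} \label{eq:cyc}
\mu_*=\inf_{E\in\IE}\max\{\|E\|,\rho_*(E)\}
~\geq~\mu_c:=\inf_{E\in\IE}\max\{\|E\|,\varrho_c(E)\}.
\end{equation}
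Equality holds if $\chi_E$ is balanced at level $\varrho_c(E)$ along some minimizing sequence for $\mu_c$. In particular, $\mu_*=\mu_c$ whenever there is a single perturbed channel.
\end{theorem}
\begin{proof}
For a real diagonal $F$ with $\|F\|<1$, the number $\chi_E(0,F)$ is a positive multiple of $1+k\prod_i(1+w_iF_{ii})>0$. Hence $\IE_+=\IE$, and $\Omega_r(\chi_E)$ is a cube for $r\leq1$. Also $\rho_*(E)<1$, since a constant $\delta_i$ slightly larger than $-1$ in a channel with $w_i=1$ makes the loop gain less than one throughout the CRHP. Thus $\underline\mu(E)<1$, and Theorem~\ref{thm:main} gives the identity in (\ref{eq:cyc}). The remaining claims follow from Propositions~\ref{prop:lb} and~\ref{prop:exact}(i).
\end{proof}

\section{Applications to Heterogeneous Repressilators}
\label{sec:Rep}

\subsection{Model with Independently Perturbed Genes}

Consider a ring of $m$ genes, with $m$ odd and $x_0:=x_m$, described by
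\begin{equation} \label{eq:rep}
\prod_{l=1}^{n_i}\Big(1+T_{il}\frac d{dt}\Big)x_i=(1+w_i\hat\delta_i)z_i, \hs
z_i(t)=f_i\big(x_{i-1}(t-\tau_i)\big).
\end{equation}
The $n_i\geq1$ time constants $T_{il}>0$ describe steps such as mRNA decay, maturation and protein removal, and $\tau_i\geq0$ is a delay. The production function $f_i$ is positive and continuously differentiable on $[0,\infty)$, with $f_i'(x)<0$ for $x>0$. The operator $\hat\delta_i$ has transfer function $\delta_i(s)$. The weights are as in (\ref{eq:loop}), and $w_i=0$ marks an unperturbed gene.

For static gains $e=(e_1,\ldots,e_m)\in\IE:=(-1,1)^m$, an equilibrium satisfies $x_i=(1+w_ie_i)f_i(x_{i-1})$. Composing these relations gives a positive decreasing scalar map. Hence there is a unique positive equilibrium $x(e)$, and it depends continuously on $e$. The linearization at $x(e)$ is the cyclic loop with
\[
p(s)=\prod_ie^{\tau_is}\prod_l(1+T_{il}s), \hs
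k(e)=\prod_i\big|f_i'(x_{i-1}(e))\big| .
\]

\subsection{Exact Instability Margin}

Since $p$ does not depend on $e$, the margin is determined by two separate curves. One is the critical gain $k_c(\rho)$, which involves only the time constants, delays and weights. The other is the static quantity
\[
k_{\min}(\rho):=\min\{k(e):~|e_i|\leq\rho \mbox{ for all } i\}.
\]

\begin{prop} \label{prop:rep}
For the repressilator (\ref{eq:rep}),
\begin{equation} \label{eq:repmu}
\mu_*\geq\mu_c=\min\{\rho\in[0,1):~k_{\min}(\rho)\leq k_c(\rho)\}.
\end{equation}
With $T_{\max}:=\max_{i,l}T_{il}$, equality holds if
\begin{equation} \label{eq:repbal}
\sum_i\min\Big\{1,\frac43w_i\mu_c\Big\}\leq\sum_{i,l}\Big(\frac{T_{il}}{T_{\max}}\Big)^2 .
\end{equation}
This is always true if only one gene is perturbed, or if every perturbed gene has a time constant equal to $T_{\max}$.
\end{prop}
\begin{proof}
We have $\varrho_c(e)\leq\rho$ if and only if $k(e)\leq k_c(\rho)$. Thus $\mu_c$ in (\ref{eq:cyc}) is the infimum of the set in (\ref{eq:repmu}). The compactness argument after (\ref{eq:rhoc}), with $e$ as an additional variable, shows that the infimum is attained at some $e$. For this $e$ we have $\varrho_c(e)\leq\mu_c$. Factor $p$ into first order lags, attaching the delay to any one of them. Then (\ref{eq:repbal}) implies balance at level $\varrho_c(e)$, and Theorem~\ref{thm:cyc} applies. In the last two cases, the right side of (\ref{eq:repbal}) is at least the number of nonzero weights.
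\end{proof}

The last case arises when the slowest process of every gene is dilution at a common rate. The margin is computed as follows.
\begin{itemize}
\item{Step 1:} Evaluate $k_c(\rho)$ by Proposition~\ref{prop:kc}, and $k_{\min}(\rho)$ from the equilibrium equations. The latter is a minimization over a cube and need not be convex.
\item{Step 2:} Find the least $\rho$ with $k_{\min}(\rho)\leq k_c(\rho)$ by bisection. It is a lower bound on $\mu_*$, and it equals $\mu_*$ if (\ref{eq:repbal}) holds.
\end{itemize}

\subsection{Numerical Illustration}

We take the three-gene model of \citet{source}. It has $n_i=1$, $\tau_i=0$, $T_{i1}=1/\alpha_i$ and $f_i(x)=(\beta_i/\alpha_i)/(1+(x/K_i)^3)$, where
\[
\alpha=(0.4621,\,0.5545,\,0.3697), \hs \beta=(138.0,\,110.4,\,165.6),
\]
and $K=(5.0,\,7.5,\,2.5)$. The figures below are rounded evaluations of the formulas.

For the lumped perturbation $w=(1,0,0)$, we find $k_c(0.4049)\approx k(0)\approx23.39$ and $k_c(0.3218)\approx k(0.3218,0,0)\approx17.99$. These agree with the published values $\rho_*(0)=0.4049$ and $\mu_*=0.3218$.

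Now let $w=(1,1,1)$. The right side of (\ref{eq:repbal}) exceeds $2.08$, so the loop is balanced for $\rho\leq0.52$. To find $k_{\min}$, write the equilibrium equations as
\[
x_{i-1}=K_i\Big(\frac{(1+e_i)\beta_i}{\alpha_ix_i}-1\Big)^{1/3}.
\]
For $|e_i|\leq0.15$ this map sends $[18,25]\times[7,10]\times[10,14]$ into itself, so this box contains $x(e)$. There the logarithmic slopes $\gamma_i:=-x_{i-1}f_i'/f_i$ lie in $[8/3,3)$. We have $k=\prod_i\gamma_i/(1+e_i)$, and implicit differentiation gives
\[
\frac{\partial\log k}{\partial\log(1+e_1)}
=\frac{(3-\gamma_2)-\gamma_2(3-\gamma_3)+\gamma_2\gamma_3(3-\gamma_1)}{1+\gamma_1\gamma_2\gamma_3}-1<0 .
\]
The same holds cyclically. Hence $k_{\min}(\rho)=k(\rho,\rho,\rho)$ for $\rho\leq0.15$. The pair $(k_{\min},k_c)$ is about $(17.38,17.18)$ at $\rho=0.108$ and $(17.29,17.44)$ at $\rho=0.110$, which gives
\[
\mu_*\approx0.109 .
\]
Thus the uncertainty tolerated in each gene is about one third of the lumped margin. Ignoring the motion of the equilibrium would give the larger value $\rho_*(0)\approx0.146$.

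\section{Conclusion}
\label{sec:Concl}

For full-block perturbations, prescribing the static gain costs exactly a sign test and the norm of that gain. The same is true for structured perturbations under a connectedness condition. For balanced cyclic loops this leads to an explicit margin that accounts for unequal components, delays, independent uncertainties and the shift of the equilibrium. We have not determined the RIR of unbalanced loops, where the explicit bound can be strict. Our results concern local stability of the equilibrium, and whether a periodic orbit persists below the margin is a separate question.

\appendix

\section{Proofs of Propositions~\ref{prop:lb} and~\ref{prop:kc}}
\label{app:A}

\noindent{\bf $\bullet$ Proof of Proposition~\ref{prop:lb}}

Since $\varrho_c<1$, it suffices to consider a stabilizing $\Delta$ of norm $\rho<1$. The functions $c_i(s):=1+w_i\delta_i(s)$ have positive real part in the CRHP, so
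\begin{equation} \label{eq:L}
L(s):=\log p(s)-\sum_i\Log c_i(s)-\log k
\end{equation}
is analytic there and real for $s\geq0$. A solution of $L(s)=j\pi$ solves (\ref{eq:loop}), so there is none in the CRHP. We claim that $\Re L(j\omega)\geq0$ and $\Im L(j\omega)\leq\pi$ for some $\omega\geq0$. This gives a feasible point of value at least $k$, and hence $\rho\geq\varrho_c$.

Suppose the claim is false. Then $L(j\omega)-j\pi$ avoids the closed fourth quadrant for all $\omega\geq0$, and in particular $L(0)<0$. Choose $R$ so large that $\Re L>0$ on the arc $|s|=R$ in the CRHP. Follow the argument of $L-j\pi$ counterclockwise around the quarter disc with corners $0$, $R$ and $jR$. It starts in $(-\pi,-\pi/2)$ and stays in $(-\pi,0)$ on the real segment. On the arc it stays in $(-\pi/2,\pi/2)$ and ends in $(0,\pi/2)$. On the imaginary segment it stays in $(0,3\pi/2)$, so it ends in $(\pi,3\pi/2)$. The total increase is $2\pi$. Thus $L-j\pi$ has a zero in the quarter disc, a contradiction. \hfill\QED

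\noindent{\bf $\bullet$ Proof of Proposition~\ref{prop:kc}}

The largest argument on the disc $|c-1|\leq r_i$ is $\arcsin r_i$. In the first case every $\omega$ therefore occurs in a feasible point, and $k_c(\rho)=\infty$. Otherwise the feasible set is compact and there is a maximizer. The phase constraint is active there, since $|p(j\omega)|$ is strictly increasing. Also $\omega>0$: if $\omega=0$, conjugating the $c_i$ would give a maximizer with an inactive constraint.

Near the maximizer, solve the active constraint for $\omega$ as a smooth function of the $c_i$. The logarithm of the value then has differential
\begin{equation} \label{eq:diff}
\sum_i\big(\tan\eta\;d\Arg c_i-d\log|c_i|\big)
=-\frac1{\cos\eta}\sum_i\Re\Big(e^{j\eta}\frac{dc_i}{c_i}\Big).
\end{equation}
Its gradient in $c_i$ is a positive multiple of $-c_ie^{-j\eta}$. At a maximum over a disc, a nonzero gradient must be an outward normal. Hence $c_i-1=-r_ie^{j(\phi-\eta)}$ with $\phi:=\Arg c_i$, which also holds trivially if $r_i=0$. Multiplying by $e^{-j\phi}$ and separating real and imaginary parts gives
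\[
\sin\phi=r_i\sin\eta, \hs |c_i|=\cos\phi-r_i\cos\eta .
\]
So the maximizer has the form (\ref{eq:ci}). Conversely, (\ref{eq:ci}) is feasible for every $\omega$ admitted in (\ref{eq:kc}). \hfill\QED

\section{Proof of Proposition~\ref{prop:exact}}
\label{app:B}

For a perturbation of norm less than one, put $c_i(s):=1+w_i\delta_i(s)$ and
\[
M(\omega):=\frac{|p(j\omega)|}{\prod_i|c_i(j\omega)|}, \hs
\Theta(\omega):=\theta(\omega)-\sum_i\Arg c_i(j\omega).
\]
To prove (i), we find a perturbation of norm $\varrho_c$ that stabilizes the loop with gain $k':=(1-\varepsilon)k$ for all small $\varepsilon>0$. This suffices. In a channel with $w_i=1$, replacing $\delta_i$ by $(1-\varepsilon)\delta_i-\varepsilon$ absorbs the factor $1-\varepsilon$, so that $\rho_*\leq\varrho_c+\varepsilon$. Proposition~\ref{prop:lb} gives the opposite bound.

{\em Step 1: Bode's stability test.}
Suppose there is $\omega_1\geq0$ such that $M<k'$ on $[0,\omega_1)$, $M>k'$ on $(\omega_1,\infty)$, and $|\Theta(\omega_1)|<\pi$. Then the loop with gain $k'$ is stable.

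Indeed, $\ell:=k'\prod_ic_i/p$ is analytic in the CRHP and vanishes at infinity, and $1+\ell$ has no imaginary zero. On $[0,\omega_1]$ the continuous argument of $1+\ell(j\omega)$ is $-\Theta+\Arg(1+1/\ell)$. At $\omega_1$ this equals $-\Theta(\omega_1)/2$, the principal value. Beyond $\omega_1$ we have $|\ell|<1$, so the argument remains principal and tends to zero. By symmetry and the argument principle, $1+\ell$ has no zero in the CRHP.

If $\varrho_c=0$, there is $\omega$ with $\theta(\omega)\leq\pi$ and $|p(j\omega)|\geq k$. Since $u$ and $\theta$ are increasing, the test applies to $\Delta=0$ and we are done. From now on let $\rho:=\varrho_c>0$.

{\em Step 2: Choice of the perturbation.}
We have $k_c(\rho)=k$. Otherwise some feasible point has value greater than $k$. Its phase constraint can be made strict, by lowering $\omega$ slightly if $\omega>0$ and by replacing each $c_i$ with $|c_i|$ if $\omega=0$. Moving all $c_i$ slightly toward $1$ then contradicts the minimality of $\rho$.

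Take $\omega_c$ and the perturbation (\ref{eq:ap}) from Proposition~\ref{prop:kc}, and write $\eta$ and $\varphi_i$ for their values at $\omega_c$. Then $M(\omega_c)=k$ and $\Theta(\omega_c)=\pi$. Each $c_i(j\omega)$ moves along the circle $|c-1|=r_i$, and the $i$th term of (\ref{eq:diff}) vanishes in the tangent direction. Together with $u'=\theta'\tan\eta$ at $\omega_c$, this gives
\begin{equation} \label{eq:tan}
(\log M)'(\omega_c)=\Theta'(\omega_c)\tan\eta .
\end{equation}

{\em Step 3: A bound on $\eta$.}
For a single lag $q=e^{\tau s}d$, define $u_q$, $\theta_q$ and $\eta_q$ as for $p$. From $q'(j\omega)=q(j\omega)(\theta_q'-ju_q')$ we see that $\theta_q-\eta_q$ is the phase of $q'(j\omega)$. Now $q'=e^{\tau s}(\tau d+d')$, and $\tau d+d'$ is Hurwitz because $\Re(d'/d)>0$ in the CRHP. Hence this phase is nondecreasing. For $\tau=0$ this is the arc convexity of \citet{hamann}. It follows that
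\[
\frac d{d\omega}\log\big(|q(j\omega)|\cos\eta_q\big)=(\theta_q'-\eta_q')\tan\eta_q\geq0 .
\]
Since $|q|\cos\eta_q=1$ at $\omega=0$, we obtain $\tan^2\eta_q\leq|q(j\omega)|^2-1$.

Define $T_l>0$ by $|q_l(j\omega_c)|^2=1+T_l^2\omega_c^2$, and let $T:=\max_lT_l$. As $u'/\theta'$ is a weighted mean of the ratios $u_{q_l}'/\theta_{q_l}'$, we get the first of the inequalities
\begin{equation} \label{eq:T}
\tan\eta\leq T\omega_c, \hs N\leq\sum_l(T_l/T)^2 .
\end{equation}
The second follows from the definition of $N$.

{\em Step 4: Gain slopes of the perturbation.}
Put
\[
S_i:=\frac{2\sin\eta}{\omega_c(\cos\eta+\cos\varphi_i)} .
\]
Since $\varphi_i<\eta$, (\ref{eq:T}) gives $S_i<T$. The identity $\tan\frac{\eta-\varphi_i}2=\frac{\sin\eta-\sin\varphi_i}{\cos\eta+\cos\varphi_i}$ shows that
\[
c_i(s)=(1-r_i)\frac{1+a_is}{1+b_is}, \hs a_i=\frac{1+r_i}2S_i, \hs b_i=\frac{1-r_i}2S_i .
\]
With $x:=S_i^2\omega^2$, it follows that
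\[
\omega\frac d{d\omega}\log|c_i(j\omega)|=\frac{r_ix}{D}, \hs
D:=(1+a_i^2\omega^2)(1+b_i^2\omega^2)=x+\Big(1-\frac{1-r_i^2}4x\Big)^2 .
\]
We bound $D$ in two ways. First, $D\geq1+(1+r_i^2)x/2\geq r_i(1+x)$. Second, $D\geq\frac34(1+x)$. For $x\geq3$ this follows from $D\geq x$, and for $x<3$ from
\[
D\geq x+(1-x/4)^2=\tfrac34(1+x)+\tfrac14(1-x/2)^2 .
\]
Thus the slope of $|c_i|$ is at most $\min\{1,4r_i/3\}\,x/(1+x)$. Using $S_i<T$, (\ref{eq:bal}) and (\ref{eq:T}), we obtain for every $\omega>0$
\begin{equation} \label{eq:slope}
\sum_i\omega\frac d{d\omega}\log|c_i(j\omega)|
<N\frac{T^2\omega^2}{1+T^2\omega^2}
\leq\sum_l\frac{T_l^2\omega^2}{1+T_l^2\omega^2}.
\end{equation}

{\em Step 5: There is only one gain crossover.}
By (\ref{eq:slope}), the function
\[
\tilde M(\omega):=\frac{\prod_l(1+T_l^2\omega^2)^{1/2}}{\prod_i|c_i(j\omega)|}
\]
has a positive derivative for $\omega>0$. As a function of $\omega^2$, $|q_l(j\omega)|^2$ is convex and agrees with $1+T_l^2\omega^2$ at $0$ and at $\omega_c^2$. Hence $M\leq\tilde M$ on $[0,\omega_c]$ and $M\geq\tilde M$ on $[\omega_c,\infty)$.

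It follows that $M<k$ before $\omega_c$, that $M>k$ after it, and that $M'(\omega_c)>0$. By (\ref{eq:tan}), $\Theta'(\omega_c)>0$ as well. Since $M\to\infty$, for small $\varepsilon>0$ the function $M$ crosses the level $k'$ exactly once, at a frequency $\omega_1$ slightly below $\omega_c$, and $0<\Theta(\omega_1)<\pi$. Step~1 now proves (i).

{\em Proof of (ii).}
We may assume that $\lambda$ is rational. For $n$ such that $m:=\lambda n$ is an integer, take $q_1=\cdots=q_n=1+s$ and unit weights. Then $N=n$, and the left side of (\ref{eq:bal}) is at most $\lambda N$ at every level. For $\rho_1:=\sin(\pi/(2\lambda))<1$, Proposition~\ref{prop:kc} gives $k_c(\rho_1)=\infty$. So $\varrho_c\leq\rho_1$ for every $k$.

Fix $\rho_2\in(\rho_1,1)$ and $\kappa>(1-\rho_2)^{-\lambda}$, and put $k:=\kappa^n$. Suppose that stabilizing perturbations of norm at most $\rho_2$ exist for infinitely many $n$. The functions (\ref{eq:L}) satisfy
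\[
\frac{L(s)}n=\log\frac{1+s}\kappa-\frac1n\sum_i\Log c_i(s),
\]
and the last term is bounded uniformly in $s$ and $n$. By Montel's theorem, a subsequence converges locally uniformly in the ORHP. The limit is real for $s>0$ and tends to $+\infty$ with $s$. It is negative for small $s>0$, because $c_i(s)\geq1-\rho_2$. It is therefore nonconstant and has a positive zero. By Hurwitz's theorem, $(L-j\pi)/n$ has a zero in the ORHP for large $n$ in the subsequence, contradicting stability. Hence $\rho_*\geq\rho_2>\varrho_c$ for all large $n$. \hfill\QED

\section{Proofs of Lemmas~\ref{lem:move} and~\ref{lem:conn}}
\label{app:C}

\noindent{\bf $\bullet$ Proof of Lemma~\ref{lem:move}}

Let $\Delta\in\IS(\chi)$ have norm less than $r$. For real $s\geq0$, the function $\chi(s,\Delta(s))$ is real, has no zero, and is positive for large $s$. Hence $\Delta(0)\in\Omega_r$.

Let $F$ lie in the same component as $\Delta(0)$. Since $\Omega_r$ is open in $\ID$, a path in $\Omega_r$ joins the two points. This path is a compact subset of the open set
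\[
U:=\{X\in\ID+j\ID:~\|X\|<r,~\chi(0,X)\neq0\}.
\]
We can therefore choose points $F_0=\Delta(0),F_1,\ldots,F_J=F$ on it so that each complex disc
\[
V_l:=\{F_l+\zeta(F_{l+1}-F_l):~|\zeta|\leq1\}
\]
lies in $U$. By induction, it suffices to change the static gain from $F_0$ to $F_1$. For $\xi>0$, put
\[
\Delta_\xi(s):=\Delta(s)+\frac\xi{s+\xi}(F_1-F_0).
\]
This is a perturbation with the given structure, and $\Delta_\xi(0)=F_1$. We split the CRHP into two parts and let $\xi\to0$.

On the part $|s|\leq\sqrt\xi$, we use $|\xi/(s+\xi)|\leq1$. The distance from $(s,\Delta_\xi(s))$ to the compact set $\{0\}\times V_0$ tends to zero uniformly. So for small $\xi$ we have $\chi(s,\Delta_\xi(s))\neq0$ on this part, and $\|\Delta_\xi(s)\|$ is bounded there by a constant less than $r$.

On the part $|s|\geq\sqrt\xi$, we have $\|\Delta_\xi(s)-\Delta(s)\|\leq\sqrt\xi\,\|F_1-F_0\|$. By (\ref{eq:chi}), $\chi(s,X)/(s+1)^\nu$ is Lipschitz in $X$ on bounded sets, uniformly over the CRHP. At $X=\Delta(s)$ it has no zero and tends to $1$ at infinity, so it is bounded away from zero. The same two conclusions follow for small $\xi$.

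Thus $\Delta_\xi\in\IS(\chi)$ and $\|\Delta_\xi\|_{H_\infty}<r$. \hfill\QED

\noindent{\bf $\bullet$ Proof of Lemma~\ref{lem:conn}}

By scaling $B$ we may take $r=1$. Suppose $F_0\in\Omega_1$, and put
\[
P:=(I-F_0F_0^T)^{1/2}, \hs Q:=(I-F_0^TF_0)^{1/2}, \hs Z:=-A(0)-BF_0C(0),
\]
so that $\det Z>0$. The matrix M\"obius transformation
\[
\Psi(X):=F_0+PX(I+F_0^TX)^{-1}Q
\]
is a homeomorphism of the open unit ball onto itself, and its inverse is obtained by replacing $F_0$ with $-F_0$ \citep{harris}. Both maps preserve real matrices. With $H:=QC(0)Z^{-1}BP-F_0^T$, the identity $\det(I-XY)=\det(I-YX)$ gives
\[
\chi(0,\Psi(X))=\det Z\;\frac{\det(I-XH)}{\det(I+F_0^TX)} .
\]
The denominator is positive because $\|F_0^TX\|<1$. It therefore suffices to join every real $X$ with $\|X\|<1$ and $\det(I-XH)>0$ to zero by a path on which both inequalities hold.

The matrix $XH$ does not have the eigenvalue $1$, and it has an even number of real eigenvalues greater than $1$, counted with multiplicity. Take a real Schur form $XH=ORO^T$, with $O$ orthogonal, in which these eigenvalues come first, and group them in pairs. Each diagonal block $R_l$ of $R$ then either has no eigenvalue in $[1,\infty)$, or has the form
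\[
R_l=\begin{bmatrix}\lambda_1&b\\0&\lambda_2\end{bmatrix}, \hs \lambda_1,\lambda_2>1 .
\]
For a conformal block diagonal matrix $W=\mathrm{diag}(W_l)$ with $\|W_l\|\leq1$, the matrix $X_W:=OWO^TX$ satisfies
\[
\|X_W\|<1, \hs \det(I-X_WH)=\prod_l\det(I-W_lR_l).
\]
We move each $W_l$ from $I$ to $0$ while keeping its factor positive. For a block of the first kind, take $W_l=tI$ with $t$ decreasing from $1$ to $0$. For a block of the second kind, first take
\[
W_l=\begin{bmatrix}\cos t&-\sin t\\ \sin t&\cos t\end{bmatrix},
\]
where $t$ runs from $0$ to $\pi$ if $b\leq0$, and from $0$ to $-\pi$ otherwise. Along this rotation,
\[
\det(I-W_lR_l)=1+\lambda_1\lambda_2-(\lambda_1+\lambda_2)\cos t-b\sin t
\geq(\lambda_1-1)(\lambda_2-1)>0 .
\]
The rotation ends at $-I$. Continue with $W_l=-tI$, where $t$ decreases from $1$ to $0$. The factor is then $(1+t\lambda_1)(1+t\lambda_2)>0$. This joins $X$ to zero as required. \hfill\QED

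\end{document}
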